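# AN APPROXIMATION SCHEME FOR CAPACITY EXPANSION AND PRODUCTION PLANNING ON MANY LINES WITH A CARRY-FORWARD BUDGET AND STATIONARY MACHINE PRICES

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm has many production lines and one capital budget. Each line is enlarged by whole machines of one size, at a budget price which is constant over time, and unspent funds carry forward. Each line schedules production, inventory, extra shifts and backorders at linear, non-stationary costs. Demand which it does not supply is charged an outside price.

It is shown that, for every fixed ε > 0, a plan which respects every budget and earns at least 1 − ε times the optimal net present value can be found in deterministic polynomial time. The numbers of lines and periods are arbitrary, and all data are written in binary.

Unless P = NP, the scheme cannot be made fully polynomial. Under the same hypothesis no scheme exists if funds expire, or if machine prices or output rates vary arbitrarily with time.

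## Table of Contents

**Chapter I.** Introduction; Problem Description; Economic Background; Problem Formulation; Related Literature; Plan of the Work

**Chapter II.** Introduction; Properties of a Line; Algorithm for One Line; Division of Funds Among Lines; Plans with a Small Overdraft

**Chapter III.** Removal of the Overdraft; Transformation of P2; Properties and Algorithm for P3

**Chapter IV.** Limits of the Result; Employment Planning and Uncertain Demand; Conclusions; Extensions

# Chapter I

## I.1 Introduction

Capital budgeting divides scarce funds among projects whose values are given. Capacity planning derives the value of an expansion from the production schedule it makes possible, usually for one facility at a time. A firm with several lines must do both at once.

Barchi (Barchi 72) formulated integer capacity expansion with production and inventory for one line and solved it by enumeration. In his section IV.6 he raised the case of many lines under a common budget. He expected it to be difficult, since funds must be divided among the lines while each line is optimized over the whole horizon. He also asked for limited backordering and for several products on a line.

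The present work treats these three extensions together. When funds carry forward and machine prices are stationary, the combined problem has a polynomial-time approximation scheme for net present value.

## I.2 Problem Description

The firm receives a known sum in each period and may spend it then or later. A machine joins its line when bought and remains to the horizon. It may stand idle.

A line may work several shifts in a period and make several products at different rates. Output may be stored, or delivered late where backordering is permitted. The budget may make it impossible to meet all demand, so any shortfall is bought outside or lost at a stated cost.

The *net present value* of a plan is the total discounted cost with no expansion, less the total discounted cost under the plan. Construction and maintenance costs are included.

## I.3 Economic Background

Inventory makes purchases of very different sizes into substitutes. Suppose a machine makes one unit per period and twelve units are due in period 12. One machine bought in period 1 supplies them, and so do twelve machines bought in period 12. Either purchase removes the benefit of the other.

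Machines therefore cannot be given separate profits. Nor can the early years, when funds are scarce, be planned apart from the later years. The argument below shows that this interaction extends over only a limited range of purchase sizes, and that such a range can be searched in polynomial time.

## I.4 Problem Formulation

There are $n$ lines and $N$ periods. Let

- $c_i$ be the budget price of a machine on line $i$, a positive integer;
- $u_i$ be an integer limit on the number of machines added to line $i$;
- $b_t$ be the funds received in period $t$, a non-negative integer, and $B_t=b_1+\dots+b_t$;
- $W_{it}$ be the number of machines added to line $i$ through period $t$.

Each line has an explicit list of shifts $s$, shift $s$ falling in period $t(s)$, and a list of demands $r$ of sizes $D_r$. Demands are measured in machine-shifts, which absorbs the different production rates. Let $\pi_{sr}$ be the outside price of a unit of demand $r$, less the cost of making it on shift $s$ and storing or backordering it. Pairs which are not permitted are omitted. For shift capacities $z\ge0$, the greatest operating saving on line $i$ is given by a transportation problem:

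$$\text{P1:}\qquad g_i(z)=\max\Big\{\sum_{s,r}\pi_{sr}x_{sr}:\ \sum_r x_{sr}\le z_s,\ \ \sum_s x_{sr}\le D_r,\ \ x\ge0\Big\}.$$

With one product and integer data, P1 has an optimum in whole units of product. With several products, output is treated as divisible.

If line $i$ starts with $w_{i0}$ machines, the net present value of an expansion $W\in\mathbb R_+^N$ is

$$f_i(W)=g_i\big((w_{i0}+W_{t(s)})_s\big)-g_i\big((w_{i0})_s\big)-\sum_t a_{it}W_t. \tag{1.1}$$

The $a_{it}$ are arbitrary rationals, so the last term represents any linear construction and maintenance costs, discounted or not. Only the price charged to the budget is required to be stationary. The firm's problem is

$$\text{P2:}\qquad \max\ F=\sum_i f_i(W_i)$$

s.t.

$$\sum_i c_iW_{it}\le B_t\qquad t=1,\dots,N \tag{P2.1}$$

$$0\le W_{i1}\le\dots\le W_{iN}\le u_i\quad\text{and INTEGER}\qquad i=1,\dots,n. \tag{P2.2}$$

Its optimal value is written OPT. The main result, Theorem 3.2, is that a feasible plan of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found in polynomial time for each fixed $\varepsilon>0$.

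## I.5 Related Literature

The rationing of capital over several periods goes back to Lorie and Savage (Lorie-Savage 55) and Weingartner (Weingartner 63). The transportation form of production planning is due to Bowman (Bowman 56). For independent projects and a fixed number of budgets an approximation scheme is known (Frieze-Clarke 84), but the degree of its running time grows with the number of budgets.

The closest work is that of Faenza, Segev and Zhang (Faenza et al. 23) on the generalized incremental knapsack problem. That problem is the case $u_i=1$ of P2, in which profits are additive. They obtain the ratio $1/2-\varepsilon$ in polynomial time and $1-\varepsilon$ in quasi-polynomial time. Polynomial schemes are known when profits have product form (Aouad-Segev 20), and for a class of submodular profits in which an item adds either its full value or nothing (D'Onofrio et al. 23). None of these covers the values (1.1).

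Chapter III borrows several ideas from Faenza, Segev and Zhang. These are the view of a plan as a sequence, the distinction between heavy and light items, and a dynamic program over well-separated price groups with few items out of order. The additions needed here are the division of $d$ funds among non-additive lines in time single-exponential in $d$ (Theorem 2.1), the joint treatment of heavy and light machines on such lines (Theorem 3.1), and the splitting of a line into independent pieces (Lemma 3.2).

Lemma 2.1 is a form of the known substitution and exchange properties of network flows (Shapley 62, Murota 03). Its short proof is included. The choice of an offset in Lemma 3.2 is the shifting method of (Hochbaum-Maass 85).

## I.6 Plan of the Work

Chapter II solves P2 with a small overdraft, in time which depends on the number of machines the budget can buy. Chapter III removes the overdraft and then this dependence. Chapter IV gives the hardness results and conclusions.

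# Chapter II

## II.1 Introduction

Throughout, $\varepsilon\le1/4$ is a power of $1/2$. It is enough to prove each result with $\varepsilon$ multiplied by an absolute constant. Running times, and the constants in $2^{O(d)}$, refer to fixed $\varepsilon$. To *guess* a quantity is to try all its possible values and keep the best admissible outcome.

A *plan* is a multiset of machines $(i,t)$, where $t$ is the period of purchase. Let $e_t\in\mathbb R^N$ be zero before period $t$ and one from $t$ on, so that machine $(i,t)$ adds $e_t$ to $W_i$. Write

$$f(Y\mid Z)=f(Z+Y)-f(Z),$$

and similarly for $F$. Let $S\ge1$ bound the number of shifts listed for any line.

## II.2 Properties of a Line

**Lemma 2.1** Let $z,z'\ge0$ and $\lambda\ge0$, and let $\chi_s$ be the unit vector of shift $s$. If

$$z'_s-z_s\ \ge\ \sum_{s'}(z_{s'}-z'_{s'})^+,$$

then $g(z'+\lambda\chi_s)-g(z')\le g(z+\lambda\chi_s)-g(z)$.

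Proof: Join each demand to a sink by an arc of capacity $D_r$. Join each shift to the sink by an uncapacitated arc carrying idle capacity. These arcs have profit zero, and each shift now ships its capacity exactly.

Let $\varphi$ and $\varphi'$ be optimal flows for $z$ and $z'+\lambda\chi_s$. Decompose $\varphi'-\varphi$ into paths and cycles which agree with it in sign on every arc. The paths starting at $s$ carry $z'_s+\lambda-z_s$. The paths ending at shifts carry at most $\sum_{s'}(z_{s'}-z'_{s'})^+$. Hence the paths from $s$ to the sink contain a flow $\psi$ of amount $\lambda$.

Then $\varphi+\psi$ is feasible for $z+\lambda\chi_s$, and $\varphi'-\psi$ is feasible for $z'$. Their total profit equals that of $\varphi$ and $\varphi'$. QED

**Corollary 2.1.1** Let $f$ have the form (1.1), and let $Y,Z,Z'\ge0$.

(a) $f(Y\mid Z)\ge f(Y\mid Z+Z')$.

(b) If $A\ge0$ and $Z'_t\ge SA$ whenever $Y_t>0$, then $f(Y\mid Z+Ae_1)\ge f(Y\mid Z+Z')$.

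Proof: Part (a) is the case $A=0$ of (b). In (b) the linear terms cancel. Add $Y$ to both capacity vectors, one shift at a time. At a shift which is raised, $z'_s-z_s\ge(S-1)A$. At each other shift, $z_{s'}-z'_{s'}\le A$. Lemma 2.1 therefore applies at every step. QED

Call $f$ *regular* if $f(0)=0$, property (a) holds, and $f(W)$ is the maximum over $x$ of an affine function of $(x,W)$ subject to given linear inequalities in $(x,W)$. If $f$ is regular, so is $V\mapsto f(kV\mid Z)$ for $k>0$ and $Z\ge0$. Property (b) is used only in Lemma 3.2. Until then, the values may be any regular functions and the $B_t$ any non-decreasing, non-negative rationals.

A plan is *lean* if removing one machine never increases its value. Optimal plans are lean. List a plan in order of time, and define the *share* $\sigma(m)$ of machine $m$ as the change in $F$ when $m$ is added to its predecessors.

**Lemma 2.2**

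(a) The shares of a lean plan are non-negative and sum to its value. Every subplan is lean, and is worth at least the sum of the original shares of its machines.

(b) In any plan, delaying a machine on line $i$ from $t$ to $t'\ge t$ loses at most $f_i(e_t)-f_i(e_{t'})$.

Proof: Removing other machines can only raise the marginal value of a machine. This gives (a). In (b), let $Z$ represent the other machines on the line. The loss is

$$f_i(e_t-e_{t'}\mid Z+e_{t'})\le f_i(e_t-e_{t'}\mid e_{t'})=f_i(e_t)-f_i(e_{t'}).$$

QED

The next lemma gathers small purchases into blocks. It does not require $f$ to be monotone.

**Lemma 2.3** Let $f$ be regular, $t_1\le\dots\le t_M$, $\lambda>0$, and $Z^m=\lambda(e_{t_1}+\dots+e_{t_m})$. Let $k\ge1$ and $k-1\le m_0\le M$ be integers. For some residue $r$ modulo $k$, the vector

$$Y=k\lambda\sum_{m>m_0,\ m\equiv r}e_{t_m}$$

satisfies $Y\le Z^M$ and $f(Y)\ge f(Z^M)-f(Z^{m_0})$.

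Proof: The block $k\lambda e_{t_m}$ is at most $Z^m-Z^{m-k}$. Hence $Y\le Z^M$, and the blocks preceding block $m$ sum to at most $Z^{m-k}$.

Add block $m$ in $k$ steps of $\lambda e_{t_m}$. Each step starts from a vector which is at most $Z^{m-1}$, and so gains at least $f(Z^m)-f(Z^{m-1})$. Summing over the blocks and averaging over the $k$ residues gives the result. QED

## II.3 Algorithm for One Line

**Lemma 2.4** Suppose the periods are divided into intervals. One line has an integer bound on the number of machines bought in each interval, and an integer limit on the total. A plan obeying these bounds, with at least $1-\varepsilon$ times the best value, can be found in polynomial time.

Proof: Try every admissible plan of at most $1/\varepsilon$ machines. Write each non-empty one as $H+e_t$, where $t$ is its last purchase. Solve the linear program

$$\max\ f(H+e_t+Z)$$

over fractional plans $Z$ with no purchase before $t$, subject to the bounds on $H+e_t+Z$. Then try the plans $H+\lfloor Z+\xi e_1\rfloor$ for $0\le\xi<1$. There are at most $N+1$ distinct ones. In every interval, the purchases of $Z$ are rounded to an adjacent integer, so all bounds hold.

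Let $k$ be a common denominator of $Z$. Cut $e_t+Z$ into purchases of size $1/k$, those of $e_t$ first. Apply Lemma 2.3 to $f(\cdot\mid H)$ with $m_0=k$. The resulting $Y$ is $\lfloor Z+\xi e_1\rfloor$ for some $\xi$, and

$$f(H+Y)\ge f(H+e_t+Z)-f(e_t\mid H).$$

An optimal plan with at most $1/\varepsilon$ machines is tried directly. Otherwise one of its first $1/\varepsilon$ machines has share at most $\varepsilon$ times the optimum. Take this machine for $e_t$ and its predecessors for $H$. The remaining machines form a feasible $Z$, and the bound follows. QED

## II.4 Division of Funds Among Lines

Suppose $d$ funds, each of size one, are to be divided among the lines. Line $i$ obtains a value $v_i(y)$ from an allotment $y\in\mathbb Q_+^d$. In the main application $d$ is logarithmic in the input size. Time $2^{O(d)}$ can then be afforded, but time $n^d$ or $d^d$ cannot.

**Theorem 2.1** With $2^{O(d)}n^{O(1)}$ operations and evaluations of the $v_i$, one can deterministically find $y_1,\dots,y_n\ge0$ with $\sum_i y_{ij}\le1+\varepsilon$ for all $j$ and with the following property. If $x_{ij},\sigma_{ij}\ge0$ satisfy $\sum_i x_{ij}\le1$ for all $j$, and

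$$v_i(y)\ge\sum_{j:\ y_j\ge x_{ij}}\sigma_{ij}\qquad\text{for all } i \text{ and } y, \tag{2.1}$$

then $\sum_i v_i(y_i)\ge(1-\varepsilon)\sum_{i,j}\sigma_{ij}$.

Proof: Put $K=64/\varepsilon$. Take a complete binary tree of depth $T=\lceil\log_2Kn\rceil$. Call a vector *basic* if it equals $\varepsilon^42^{-\ell}z$, where

$$\ell\in\{0,\dots,T\},\qquad z\in\mathbb Z_+^d,\qquad \|z\|_1\le(2K+3)d/\varepsilon^4.$$

Call a sum of two basic vectors *simple*. There are at most $(T+1)^22^{O(d)}$ simple vectors.

*The algorithm.* Identify the leaves with the field of $2^T$ elements. Place the lines on leaves by evaluating a polynomial of degree at most two at $n$ distinct points, and guess the polynomial from its $O(n^3)$ possibilities.

Assign a simple vector to every node. The root receives $1+8\varepsilon$ in each coordinate, and each internal node receives the sum of the vectors of its children. A line alone on a leaf is allotted the vector of that leaf. Other lines are allotted zero. Dynamic programming from the leaves finds the best assignment within the stated time.

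It remains to show that some placement admits a good assignment. Choose the polynomial at random. The leaves of any three lines are then independent and uniform.

*Rounding.* Let $\mu_i$ be the least power of two which is at least $\max(\|x_i\|_1/d,\,1/n)$. Then $1/n\le\mu_i\le1$ and $\sum_i\mu_i\le4$.

Round $x_{ij}$ up to a positive multiple $x$ of $\varepsilon\mu_i$. Then round $x$ up to a multiple of $\varepsilon2^{\lfloor\log_2x\rfloor}$. The result $\hat x_{ij}$ is still a multiple of $\varepsilon\mu_i$, and

$$\sum_i\hat x_{ij}\le(1+\varepsilon)(1+4\varepsilon)\le1+6\varepsilon,\qquad \|\hat x_i\|_1\le2d\mu_i.$$

Let $\ell_{ij}$ be the least $\ell\ge0$ with $2^\ell\hat x_{ij}\ge\varepsilon^3$, and put $h_{ij}=2^{\ell_{ij}}\hat x_{ij}$. Then $\ell_{ij}\le T$, and $h_{ij}$ is a multiple of $\varepsilon^4$. If $\ell_{ij}>0$, then $h_{ij}<2\varepsilon^3$.

Represent the request $(i,j)$ by a *slab* of height $h_{ij}$. The slab covers the subtree of the ancestor of line $i$ at depth $\ell_{ij}$.

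*First deletion.* Delete request $(i,j)$ if the slabs of fund $j$ over the leaf of line $i$ have total height above $1+8\varepsilon$.

Given that leaf, the slab of another line $i'$ covers it with probability $2^{-\ell_{i'j}}$, and these events are pairwise independent. The total height thus has mean at most $1+6\varepsilon+2\varepsilon^3\le1+7\varepsilon$. Its variance is at most $2\varepsilon^3(1+6\varepsilon)\le5\varepsilon^3$. By Chebyshev's inequality the request is deleted with probability at most $5\varepsilon$.

The retained slabs of one fund now have total height at most $1+8\varepsilon$ over every node. For the slabs over a node are nested, and all of them cover the leaf of the line which owns the narrowest.

*Second deletion.* Delete line $i$, with all its requests, if for some depth $\ell$ the other lines under its ancestor at that depth have $\sum\mu_{i'}\ge K2^{-\ell}$.

At depth $\ell$ this event implies $M_\ell\ge K$, where $M_\ell$ is the sum of $\min(K,2^\ell\mu_{i'})$ over those lines. Given the leaf of $i$, the mean of $M_\ell$ is at most 4, and

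$$\sum_\ell\operatorname{Var}M_\ell\le\sum_{i'}\sum_\ell2^{-\ell}\min(K,2^\ell\mu_{i'})^2\le\sum_{i'}4K\mu_{i'}\le16K.$$

Line $i$ is therefore deleted with probability at most $16K/(K-4)^2\le\varepsilon$. A retained line is alone on its leaf, since every $\mu_{i'}\ge K2^{-T}$.

*The assignment.* For a node $w$ at depth $\ell$, consider only retained requests with $\ell_{ij}\le\ell$, and put

$$Y_{wj}=2^{-\ell}\Big(1+8\varepsilon-\sum_{i:\ \text{slab }(i,j)\text{ covers }w}h_{ij}\Big)+\sum_{i\text{ under }w}\hat x_{ij}.$$

Both terms are non-negative. When a request first enters the formula, at depth $\ell_{ij}$, it removes $\hat x_{ij}$ from the first term and adds $\hat x_{ij}$ to the second. Hence the root has the required vector, and each internal node has the sum of the vectors of its children. The leaf of line $i$ receives at least $x_{ij}$ for every retained request $(i,j)$.

To see that $Y_w$ is simple, choose a retained line $i$ under $w$, if there is one. Its contribution to the second term has entries which are multiples of $\varepsilon\mu_i$, and has norm at most $2d\mu_i$. It is therefore basic. The rest of $Y_w$ has entries which are multiples of $\varepsilon^42^{-\ell}$. By the second deletion rule its norm is at most $(3+2K)d\,2^{-\ell}$, so it too is basic.

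Each request is retained with probability at least $1-6\varepsilon$. By (2.1), some placement admits an assignment of value at least $(1-6\varepsilon)\sum\sigma_{ij}$. QED

## II.5 Plans with a Small Overdraft

The first application is to budgets which expire.

**Theorem 2.2** Let prices $c_{it}>0$ depend on the period, and let spending in period $t$ be limited to $b_t$. In time $2^{O(N)}$ times a polynomial, one can find a plan which spends at most $(1+\varepsilon)b_t$ in each period and has at least $1-\varepsilon$ times the optimal value for the budgets $b_t$.

Proof: Take each period as a fund. Let $v_i(y)$ be the value of the plan given by Lemma 2.4 with bounds $\lfloor y_tb_t/c_{it}\rfloor$.

In an optimal plan, let $x_{it}$ be the fraction of $b_t$ spent by line $i$, taken as zero if $b_t=0$. Let $\sigma_{it}$ be $1-\varepsilon$ times the total share of the machines so bought. Lemma 2.2(a) gives (2.1), and Theorem 2.1 applies. QED

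Return now to P2, and put $\rho=B_N/\min_ic_i$. The case $\rho<1$ is trivial.

**Theorem 2.3** In time polynomial in $\rho$ and the input size, one can find a plan of value at least $(1-\varepsilon)\mathrm{OPT}$ which obeys (P2.2) and spends at most $(1+\varepsilon)B_t$ through each period $t$.

Proof: Scale so that $\min_i c_i=1$. Forbid purchases while $B_t<1$. For $j\ge0$, let *epoch* $j$ consist of the periods with

$$(1+\varepsilon)^j\le B_t<(1+\varepsilon)^{j+1}.$$

There are $d=O(1+\log\rho)$ epochs. Guess the spending $\beta_j$ of an optimal plan in each epoch, rounded up to a multiple of $\varepsilon^2(1+\varepsilon)^j$. There are $2^{O(d)}$ guesses. The correct one satisfies

$$\beta_0+\dots+\beta_j\le(1+\varepsilon)^{j+2}\qquad\text{for all }j,$$

and only guesses satisfying these inequalities are used.

Proceed as in Theorem 2.2, with the epochs as funds of sizes $\beta_j$. Spending through a period $t$ of epoch $j$ is at most $(1+\varepsilon)^{j+3}\le(1+\varepsilon)^3B_t$. QED

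# Chapter III

In this chapter the budgets are met exactly and the dependence on $\rho$ is removed. Three observations are used repeatedly.

First, call a list of machines *payable* if the total price through each machine $(i,t)$ is at most $B_t$. A plan satisfies (P2.1) if and only if it has a payable order. Time order proves necessity. For sufficiency, consider the last listed machine whose period is at most $t$.

Second, the *residual budgets* of a plan $H$ which satisfies (P2.1) are

$$R_t=\min_{t'\ge t}\big(B_{t'}-\text{spending of }H\text{ through }t'\big).$$

The plan $H+Y$ is within the budgets $B$ exactly when $Y$ is within $R$.

Third, a plan is worth at most the sum of the values of its machines taken singly. If no feasible single machine has positive value, the empty plan is optimal. Otherwise $v\le\mathrm{OPT}\le\rho v$, where $v$ is the best such value. A number $V$ with $V\le\mathrm{OPT}\le2V$ can thus be guessed from $O(1+\log\rho)$ possibilities.

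## III.1 Removal of the Overdraft

An overdraft can be repaid by giving up a small fraction of many comparable purchases. It cannot be repaid in this way from a few dominant purchases. These will be chosen by enumeration.

Scale so that $\min_i c_i=2$, and put

$$d=\lceil\log_22\rho\rceil,\qquad K=4/\varepsilon^2,\qquad L=2K+2,\qquad \eta=\frac{\varepsilon V}{L(d+1)}.$$

Let $X$ be an optimal plan listed in time order, and let $c(m)$ be the price of machine $m$. The *class* $a(m)\ge0$ of a machine, or of its line, is the integer with $2^{a(m)}<c(m)\le2^{a(m)+1}$. The *level* $j(m)$ is the largest integer $j\ge1$ such that

$$\sum_{m'\text{ before }m}\min\big(c(m'),2^j\big)\ge K2^j, \tag{3.1}$$

or zero if there is none. Levels do not decrease along the list. A machine is *heavy* if $j(m)\le a(m)$, and *light* otherwise.

Describe the $p$-th heavy machine, say $(i,t)$, by its level $j_p$, its class $a_p$, and the integers

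$$l_p=\big\lfloor 2^{-j_p}\cdot(\text{price of the light machines before it})\big\rfloor,\qquad v_p=\lfloor f_i(e_t)/\eta\rfloor.$$

The sequence of these quadruples is the *pattern* of $X$.

**Lemma 3.1** For every $j\ge0$, fewer than $L$ machines have $j(m)\le j\le a(m)$, and the light machines of level at most $j$ cost less than $L2^j$ in all. The pattern belongs to a set of $2^{O(d)}$ sequences which can be listed without knowing $X$.

Proof: The last machine of level at most $j$ fails (3.1) at $j+1$. Hence

$$\sum_{j(m)\le j}\min\big(c(m),2^{j+1}\big)<(K+1)2^{j+1}=L2^j.$$

This gives the first two assertions. In particular, each class and each line has fewer than $L$ heavy machines, and there are at most $L(d+1)$ in all.

The intervals $[j_p,a_p]\subseteq[0,d]$ can therefore be colored with $L$ colors so that intervals of one color are disjoint. A color class is determined by its sets of left and right ends, giving at most $4^{d+1}$ possibilities. Since the $j_p$ do not decrease, the sequence of colors then determines the order. Each $l_p$ is less than $L$.

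Finally, $v_p\ge0$ by Lemma 2.2(a). The heavy machines can be divided into $L$ feasible plans, each with at most one machine per line. Thus

$$\sum_pv_p\le L\cdot\mathrm{OPT}/\eta\le2L^2(d+1)/\varepsilon.$$

Every part of the pattern has $2^{O(d)}$ possibilities. QED

The algorithm is as follows.

**Step 1** Guess $V$ and the pattern.

**Step 2** Fill the heavy positions in order. Let $x$ be the total price of the machines chosen before position $p$. For each line $i$ of class $a_p$ with $u_i\ge1$, find the last period $t$, if any, with $f_i(e_t)\ge v_p\eta$. Call $(i,t)$ a *candidate* if

$$x+c_i+l_p2^{j_p}\le B_t.$$

Sort the candidates by price, and guess one of the first $L/\varepsilon$.

**Step 3** Guess a subset $H$ of the chosen machines which is a feasible plan. Let $R$ be its residual budgets.

**Step 4** Apply Theorem 2.3 with accuracy $1/L$, values $f_i(\cdot\mid H_i)$, limits reduced by $H$, and budgets $R_t/(1+1/L)$. Add the resulting plan to $H$.

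**Theorem 3.1** In time polynomial in $\rho$ and the input size, this algorithm finds a feasible plan of value at least $(1-6\varepsilon)\mathrm{OPT}$.

Proof: There are $2^{O(d)}$ guesses, and every outcome is feasible. A random construction will show that one guess is good.

*Filling the positions.* Use the true pattern. Suppose that no machine chosen so far costs more than the heavy machine it replaces. Since $X$ is payable, the line of the true $p$-th heavy machine supplies a candidate, at the same or a later period.

If this candidate is among the first $L/\varepsilon$, choose it. Otherwise choose one of the first $L/\varepsilon$ uniformly at random, and call it a *substitute*. In both cases the price is at most the original price, and more than half of it.

Put the chosen machines into the heavy positions of $X$. At a heavy position, the cumulative price now exceeds the budget by less than $2^{j_p}$. There is no excess at a light position. There is also none at level zero, where no light machine has yet occurred.

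*Deletions.* Mark each position independently with probability $\varepsilon$. Delete the machine in position $m$ if any of the following holds.

1. The position is marked.
2. Its level $j$ is positive, and the sum of $\min(c(m'),2^j)$ over earlier marked positions, at the original prices, is less than $\varepsilon K2^j/2$.
3. Another position holds a substitute on the same line.

The sum in rule 2 has mean $\mu\ge\varepsilon K2^j$ and variance at most $2^j\mu$. That rule therefore applies with probability at most $4/(\varepsilon K)=\varepsilon$.

For rule 3, a random draw gives any specified line with conditional probability at most $\varepsilon/L$, and there are fewer than $L$ draws in a class. The original line of position $m$ is thus drawn with probability at most $\varepsilon$. A substitute at $m$ shares its line with another substitute with probability at most $\varepsilon$, as is seen by conditioning on the earlier draw of each pair.

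Each position is therefore deleted with probability at most $4\varepsilon$. Let $H$ and $Y$ be the surviving heavy and light machines.

*Feasibility.* Before a survivor of level $j\ge1$, the marked machines release at least $\varepsilon K2^j/4\ge2^{j+1}$. Multiplying all light prices by $1+1/L$ adds less than $2^j$ to its cumulative price, by Lemma 3.1. The amount released covers both this addition and the previous excess. Survivors of level zero are unaffected by the increase.

The list is thus payable even at the increased prices, so $Y$ is within the budgets of Step 4. A surviving substitute is alone on its line, so the limits hold as well.

*Value.* A surviving substitute in position $m$ is worth at least $v_p\eta\ge\sigma(m)-\eta$. Every other line carries a subplan of $X$ with some heavy machines delayed. Each delay loses at most $\eta$, by Lemma 2.2(b). By Lemma 2.2(a), the expected value of $H+Y$ is at least

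$$(1-4\varepsilon)\mathrm{OPT}-L(d+1)\eta\ge(1-5\varepsilon)\mathrm{OPT}.$$

Fix an outcome attaining this bound. The optimum of the problem in Step 4 is at least $F(Y\mid H)$, and by regularity it is at most OPT. Step 4 therefore loses at most $\mathrm{OPT}/L\le\varepsilon\,\mathrm{OPT}$. QED

## III.2 Transformation of P2

Return to the original integer prices and the values (1.1). Each line will be split into pieces which buy machines in blocks of widely different sizes.

Put $\Lambda=n+S$, and guess an offset $o\in\{0,\dots,1/\varepsilon-1\}$. Let

$$U_q=\Lambda^{o+q/\varepsilon},\qquad A_{iq}=\min\big(u_i,\lfloor U_q/c_i\rfloor\big),\qquad q=-1,0,\dots,Q,$$

where $Q\ge0$ is least with $U_Q\ge B_N$. Note that $A_{i,-1}=0$.

Problem **P3** has the same budgets as P2. It has one line $(i,q)$ for each $i$ and each $q=0,\dots,Q$. A machine of this line is a block of

$$k_{iq}=\lceil nU_{q-1}/c_i\rceil$$

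original machines. The price, limit and value of the line are

$$k_{iq}c_i,\qquad \big\lfloor(A_{iq}-A_{i,q-1})/k_{iq}\big\rfloor,\qquad f_{iq}(W)=f_i(k_{iq}W\mid A_{i,q-1}e_1).$$

These values are regular. The lines $(i,q)$ with a given $q$ form *group* $q$. Prices and limits give the following separation.

> **(3.2)** A machine of group $q$ costs at least $nU_{q-1}$. The machines of groups $0,\dots,q$ in a plan cost at most $nU_q$ together.

**Lemma 3.2** Every feasible plan of P3 gives a feasible plan of P2 of at least the same value. For some offset, the optimum of P3 is at least $1-\varepsilon$ times that of P2.

Proof: Unpack the blocks and add the groups in increasing order. Spending is unchanged and the limits hold. Before group $q$ is added, the plan of line $i$ is at most $A_{i,q-1}e_1$. Corollary 2.1.1(a) now gives the first assertion.

For the second, take an optimal plan of P2. Give the $m$-th machine of line $i$, in time order, the *rank* $mc_i$. A rank lies in one of the gaps $(U_{q-1},\Lambda U_{q-1}]$ for at most one offset. Choose the offset so that the machines in the gaps have total share at most $\varepsilon\,\mathrm{OPT}$.

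Fix $i$ and $q$. Let $W^m$ be the plan of the first $m$ machines of line $i$, and let $M'$ be the number of its machines of rank at most $U_q$. Write

$$A=A_{i,q-1},\qquad k=k_{iq},\qquad M=\lfloor\Lambda U_{q-1}/c_i\rfloor,\qquad M_0=M-k+1.$$

Line $(i,q)$ must recover the shares of machines $M+1,\dots,M'$. It buys nothing if $M'\le M$, so suppose $M'>M$. For $x=U_{q-1}/c_i$,

$$M\ge\lfloor nx\rfloor+S\lfloor x\rfloor\ge k-1+SA.$$

Thus $M_0\ge SA\ge A$.

Apply Lemma 2.3 to $f_i(\cdot\mid Ae_1)$ and machines $M_0+1,\dots,M'$, with $\lambda=1$ and $m_0=k-1$. It gives a plan in blocks of $k$ which is at most $W^{M'}-W^{M_0}$. The value of this plan in P3 is at least

$$f_i\big(W^{M'}-W^M\ \big|\ W^M-W^{M_0}+Ae_1\big)\ \ge\ f_i\big(W^{M'}-W^M\ \big|\ W^M\big).$$

The inequality is Corollary 2.1.1(b), since $W^{M_0}_t=M_0\ge SA$ wherever $W^{M'}_t>W^M_t$. The right side is the required sum of shares.

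The machines used have numbers in $(A_{i,q-1},A_{iq}]$. These ranges are disjoint for different $q$, so the limits and budgets of P3 hold. QED

## III.3 Properties and Algorithm for P3

The groups of P3 interact only through the budgets. In this section OPT and $V$ refer to P3.

**Lemma 3.3** P3 has a lean plan of value at least $(1-2\varepsilon)\mathrm{OPT}$, with a payable order in which each machine is preceded by fewer than $1/\varepsilon^2$ machines of higher groups.

Proof: List an optimal plan in time order, and mark each machine independently with probability $\varepsilon$. Delete the marked machines. Also delete all of group $q$ if the original list has at least $1/\varepsilon^2$ machines of higher groups and the first $1/\varepsilon^2$ of them are unmarked.

Each machine is deleted with probability at most $\varepsilon+(1-\varepsilon)^{1/\varepsilon^2}\le2\varepsilon$. By Lemma 2.2(a), some outcome is a lean plan of the required value.

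Let $z_q$ be the first marked machine of a group above $q$, if there is one. Move every survivor of group $q$ which stands after $z_q$ into the place of $z_q$, without changing its period. Machines moved to the same place are ordered by increasing group.

By (3.2), the machines put into a place cost no more than its former occupant. No survivor's cumulative price increases, so the list is payable.

For $q'>q$, the place $z_{q'}$ is not before $z_q$. The higher machines which precede a survivor of group $q$ therefore stood before $z_q$ originally, or $z_q$ does not exist. In either case there are fewer than $1/\varepsilon^2$ of them, since group $q$ was not deleted. QED

Put $\eta=\varepsilon V/(Q+1)$. A *state* is a triple $(q,E,v)$. Here $E$ is a plan, within the limits, of fewer than $1/\varepsilon^2$ machines from groups above $q$, and $v$ is an integer with $0\le v\le2(Q+1)/\varepsilon$.

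A state stores the cheapest list found with three properties. The list is payable and within the limits. Its machines above group $q$ are exactly $E$. Its other machines are worth at least $v\eta$.

**Step 0** Guess $V$. Store the empty list at $(-1,\emptyset,0)$.

**Step 1** For $q=0,\dots,Q$, consider each filled state $(q-1,E,v)$, whose list has price $x$. Write $E=H+E_1$, where $H$ is the part in group $q$. Perform Steps 2 and 3 for each state $(q,E_1+E_2,v')$ with $v'\ge v$.

**Step 2** An integer $y\in[0,B_N]$ is tested as follows. Form the budgets

$$B'_t=\min\big(y,(B_t-x)^+\big).$$

The test fails if $E_2$ exceeds them. Otherwise apply Theorem 3.1, with accuracy $\varepsilon$, to the lines of group $q$. Use the values conditional on $H$, the limits reduced by $H$, and the residual budgets of $E_2$ in $B'$, capped at $nU_q$. The test succeeds if the resulting plan $Y$ has $F(H+Y)\ge(v'-v)\eta$.

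**Step 3** If $y=B_N$ succeeds, use bisection to find a successful $y$ such that $y-1$ fails, counting $-1$ as a failure. Append the corresponding $Y+E_2$ to the list in time order. Store the result in the new state if it is the cheapest so far.

**Step 4** Return the best list stored at a state $(Q,\emptyset,v)$.

**Theorem 3.2** For every fixed $\varepsilon>0$, a feasible plan for P2 with at least $1-\varepsilon$ times the optimal net present value can be found in deterministic time polynomial in the binary size of the input.

Proof: The numbers of offsets, states and tests are polynomial. By (3.2), each use of Theorem 3.1 has

$$\rho\le U_q/U_{q-1}=(n+S)^{1/\varepsilon}.$$

The total time is therefore polynomial. The definition of $B'$ ensures that every stored list is payable.

Take the list $X$ of Lemma 3.3, and let $X_q$ be its part in group $q$. Let $P_q$ be the shortest prefix containing $X_0,\dots,X_q$, and let $E^{(q)}$ be the machines of higher groups in $P_q$. There are fewer than $1/\varepsilon^2$ of these. Put $P_{-1}=\emptyset$, $v_{-1}=0$ and

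$$v_q=v_{q-1}+\lfloor(1-\varepsilon)F(X_q)/\eta\rfloor.$$

It will be shown by induction that state $(q,E^{(q)},v_q)$ receives a list costing no more than $P_q$. Consider the transition from $(q-1,E^{(q-1)},v_{q-1})$. The segment $P_q\setminus P_{q-1}$ consists of $X_q-H$ and $E_2$. Let $y^*$ be its price.

By induction, $x$ is at most the price of $P_{q-1}$. The segment is thus within the budgets $B'$ for every $y\ge y^*$, and by (3.2) the cap does not exclude $X_q-H$. Since $F(H)\ge0$,

$$F(H+Y)\ge F(H)+(1-\varepsilon)F(X_q-H\mid H)\ge(1-\varepsilon)F(X_q).$$

Every $y\ge y^*$ therefore succeeds. Bisection returns some $y\le y^*$, and the new list costs at most $x+y^*$. This completes the induction.

The final value is at least $v_Q\eta\ge(1-\varepsilon)F(X)-\varepsilon V\ge(1-4\varepsilon)\mathrm{OPT}$. By Lemma 3.2, the best offset gives a feasible plan of P2 with at least $1-5\varepsilon$ times its optimum. Rescaling $\varepsilon$ completes the proof. QED

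# Chapter IV

## IV.1 Limits of the Result

The first theorem shows why shortfalls are priced rather than forbidden.

**Theorem 4.1** It is strongly NP-hard to decide whether all demand can be met within the budgets, even with unit machine prices, one shift per period and one demand per line. Unless P = NP, P2 has no fully polynomial approximation scheme.

Proof: Take an instance of 3-Partition (Garey-Johnson 79), with integers $\alpha_1,\dots,\alpha_{3n}$ strictly between $N/4$ and $N/2$ and summing to $nN$. Give each of $n$ empty lines a demand of $N$ in period $N$. Let the outside price be one and all other costs zero. For each $j$, let one unit of funds arrive in period $N+1-\alpha_j$.

A machine bought with this unit makes at most $\alpha_j$ units of product, with equality only if it is bought at once. All demand can therefore be met exactly when the partition exists. This is also exactly when $\mathrm{OPT}=nN$. Since all plan values are integers, accuracy $1/(2nN)$ would decide the question. QED

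**Theorem 4.2** Unless P = NP, no polynomial-time approximation scheme exists after any one of the following changes to P2.

(a) Unspent funds expire at the end of each period.

(b) Machine prices may depend arbitrarily on the period.

(c) Output per machine-shift may be an arbitrary non-negative rational depending on the line and the period.

Proof: (a) The maximum generalized assignment problem is APX-hard even when each item has the same size in every bin (Chekuri-Khanna 05). Make each bin a period, with its capacity as the budget. Make item $i$ an empty line with limit one, whose machine price is the size of the item. Give the line one unit of demand in the last period, at outside price $P=\max p_{it}$, where $p_{it}$ is the profit of item $i$ in bin $t$. Construction cost $P-p_{it}$, with no other costs, gives $f_i(e_t)=p_{it}$.

(b) In that instance, scaled to integers, multiply the prices and funds of period $t$ by $M^t$, where $M>\sum_tb_t$. The funds of all earlier periods total less than $M^t$, while spending in period $t$ is a multiple of $M^t$. Carrying funds forward thus permits no new plan.

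(c) For some constant $\kappa$, Max-3SAT with at most $\kappa$ occurrences of each literal has no approximation scheme unless P = NP (Papadimitriou-Yannakakis 91, Arora et al. 98). Take an instance with $m$ clauses and $\nu\le3m$ variables. Use periods $1,\dots,\nu$ for the variables and the next $m$ periods for the clauses. Put $M=m+2$ and $b_t=M^t$, so that

$$B_t<M^t\Big(1+\frac1{m+1}\Big).$$

Each literal of variable $j$ is an empty line with machine price $M^j$. It has a final demand of $\kappa$ at outside price one, and no other costs. A machine on this line makes $\kappa$ units in period $j$ and $M^{j-t}$ units in the period $t$ of each clause containing the literal. It makes nothing in other periods.

Given an assignment satisfying $s$ clauses, buy one machine in period $j$ for the false literal of variable $j$. Spend the funds of each satisfied clause on one of its true literals. This earns at least $\kappa\nu+s$.

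Conversely, in any feasible plan at most one literal of variable $j$ has a machine by period $j$. Declare that literal false, choosing arbitrarily if there is none. The false lines earn at most $\kappa\nu$. The true lines produce only in the periods of satisfied clauses, and together make at most $B_t/M^t$ in such a period. If $s$ clauses are satisfied, the plan earns less than $\kappa\nu+s+1$.

At least $m/2$ clauses can always be satisfied, and $\kappa\nu=O(m)$. A scheme for this problem would therefore give one for Max-3SAT with bounded occurrences. QED

The line values in (c) are regular. Concavity and diminishing returns alone are thus insufficient for Theorem 3.2. What fails in that instance is Corollary 2.1.1(b).

## IV.2 Employment Planning and Uncertain Demand

A machine may be read as a worker or a crew, $c_i$ as a recruiting and training outlay, and the maintenance cost as a wage. Theorem 3.2 then applies to the staffing of many departments from one hiring budget, without dismissals.

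Suppose instead that demand is given by an explicit list of scenarios. The scenario becomes known after the expansion plan is fixed and before production is scheduled. Each $f_i$ is then an average of functions (1.1). Averaging preserves the linear programming form and both parts of Corollary 2.1.1. Theorem 3.2 therefore holds for expected net present value.

## IV.3 Conclusions

With stationary machine prices and funds which carry forward, the allocation of capital and the operation of the lines can be optimized together to any fixed accuracy in polynomial time. No machine need be small relative to the budget, and no monotonicity of demands or costs is needed.

The guarantee concerns net present value. In terms of total cost, the plan exceeds the minimum by at most $\varepsilon$ times the optimal net present value. The degree of the polynomial grows rapidly with $1/\varepsilon$, and no claim of practical speed is made.

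## IV.4 Extensions

Theorem 4.2(b) uses rapidly rising prices. It leaves open the case of non-increasing prices, which would cover interest earned on unspent funds. Scrapping of capacity and economies of scale in construction are also not covered. Finally, it remains to determine whether the degree of the polynomial in Theorem 3.2 can be made independent of $\varepsilon$.
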